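# Exact Prescribed-Time Source Seeking under a Minimum Turning Radius, and the Field Smoothness It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source seekers for vehicles that can neither reverse nor turn sharply typically end up circling near the source. We show that such a vehicle can pass exactly through the source at a prescribed time, from any initial pose and with bounded inputs, however large its minimum turning radius. It uses only noise-free samples of the field. The field is assumed to be $C^3$, with a nondegenerate, well-separated global maximum as its only critical point. The unknown drift, which may be repulsive, is $C^{1,1}$ with linear growth. The seeker selects its speed, whose bound depends on the field, the drift and the initial pose.

The smoothness requirement on the field is sharp. Every deterministic forward-only seeker with a given minimum turning radius misses the source of some strongly concave field with Lipschitz Hessian, even without drift or deadline. Each derivative of the curvature that is also constrained raises the threshold by exactly one derivative of the field. If the field is only $C^2$, no deterministic forward-only seeker can guarantee arrival with finite total turning.

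## 1. Introduction

In source seeking, a vehicle without position information must find the maximizer of an unknown scalar field from the values measured along its path. Todorovski and Krstić [1] posed this problem with a deadline and with a source that pushes the vehicle away. Their prescribed-time (PT) seeker brings a forward-moving unicycle into a neighborhood of the source at the chosen time. Both of its velocities diverge, and the neighborhood is made small by making the turns tight.

This paper determines how smooth the field must be for the neighborhood to be replaced by the source itself, with bounded velocities and a turning radius that does not shrink.

*1.1. Motivation:* PT control descends from missile guidance, where a vehicle with limited steering hits its target exactly and on time. A missile, however, sees its target. A source seeker must infer the target's location from the part of the field that it has already crossed, and its ability to correct an error disappears as it approaches. The question is whether information arrives faster than steering authority is lost. The same question arises with saturated angular acceleration, which [1, Section 7.3] examines by simulation.

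*1.2. Literature review:* Unicycle seekers based on forward or angular velocity tuning [2, 3, 5] and on sliding modes [4] reach a neighborhood of the source. The recent nonnegative-speed design of Yang, Dong and Zhou [6] also leaves a residual orbit. The seeker of [1] combines [5] with the time-varying gains of [7].

The closest exact results are due to Yilmaz, Diagne and Krstić. In [8] they obtain local, exact PT convergence with bounded velocities for a fully actuated point mass. In [9] they obtain semiglobal results for fully actuated systems. They also obtain exact convergence of a unicycle in a quadratic field, in infinite time and without a turning-radius constraint. We are not aware of an earlier exact-arrival result for a single vehicle with a minimum turning radius in a general unknown field.

Several of our tools are classical:

- Predicting and canceling the zero-effort miss, and controlling the impact time, come from guidance [10, 11].
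- Generating inputs from a planned path uses flatness [12].
- Sampled extremum seeking by numerical optimization appears in [13].
- Restarting after a failed test is a device of switching adaptive control [14].
- Our impossibility proof is a resisting-oracle argument in the sense of [15].

*1.3. Contribution:* We construct a seeker that reaches the source exactly at time $T$, with bounded inputs, under any given bounds on the curvature and its first $m-2$ derivatives, $m\ge2$. It works from every initial pose for $C^{m+1}$ fields with a single nondegenerate peak (Assumption 1), under $C^{m-1,1}$ drifts of linear growth and noise-free measurements. We prove that no deterministic seeker can do so for all $C^{m,1}$ fields. Within $C^{m,1}$ we identify, up to constant factors, the largest turning radius at which success can be guaranteed.

We also show that under the $C^2$ field hypothesis of [1], exact forward-only seeking with bounded angular velocity cannot be guaranteed. Finally, for $C^4$ fields and $C^{2,1}$ drifts, we give a curvature-limited seeker whose final approach has constant speed and uses angular velocity tuning alone.

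*1.4. Organization and notation:* Section 2 introduces the vehicle and a change of time scale. Section 3 states the problem, Section 4 gives the design, and Section 5 contains the results and proofs. Section 6 discusses their scope.

We write $e(\theta)=(\cos\theta,\sin\theta)^\top$ and $n(\theta)=(-\sin\theta,\cos\theta)^\top$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. A function is $C^{k,1}$ if its derivatives of order $k$ exist and are locally Lipschitz. The constant $C$ may change from line to line.

## 2. Preliminaries

*2.1. Vehicle and steering limits:* As in [1], the model is

$$\dot x=f(t,x)+u_1e(\theta),\qquad \dot\theta=u_2,\qquad y=F(x),\qquad t\in[0,T). \tag{1}$$

We rotate coordinates so that $\theta(0)=0$. By integrating its inputs, the controller knows $\theta$, the dead-reckoned position $\hat x(t)=\int_0^tu_1e(\theta)$, and the distance $\sigma(t)=\int_0^tu_1$. It does not know $x-\hat x$.

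**Definition 1.** Let $m\ge2$ and $R>0$. The inputs are *$(m,R)$-admissible* if $u_1\ge0$ and $\theta(t)=\Theta(\sigma(t))$, where $\Theta\in C^{m-2,1}$ and, almost everywhere,

$$|\Theta^{(l)}|\le R^{-l},\qquad l=1,\dots,m-1. \tag{2}$$

For $m=2$ this is the turning-radius constraint $|u_2|\le u_1/R$ of Dubins [16]. For $m=3$ the steering rate is limited as well. Any positive bounds on these derivatives follow from (2) for large $R$.

*2.2. Temporal transformation:* For a nominal speed $v$, put $\varepsilon=1/v$, $s=v(t-T)$, $w=u_1/v$ and $\kappa=u_2/v$. The deadline becomes $s=0$, and (1) becomes

$$x'=f_\varepsilon(s,x)+w\,e(\theta),\qquad \theta'=\kappa,\qquad f_\varepsilon(s,x)=\varepsilon f(T+\varepsilon s,x). \tag{3}$$

The *length* of a maneuver is its duration in $s$. The vehicle *coasts* when $w=1$ and $\kappa=k$. We take $k=0$, except in the proof of Proposition 1, where $k=1/2$.

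Let $(x,\theta)$ solve (3), and let $(\bar x,\bar\theta)$ be the coasting solution with the same state at $s_0$. The *offset* from coasting is

$$\xi(s)=\int_{s_0}^s\big(w\,e(\theta)-e(\bar\theta)\big).$$

**Lemma 1.** Let $f\in C^{m-1,1}([0,T]\times\mathbb R^2)$ and $\varepsilon\le1$. Suppose that $x$ and $\bar x$ stay in a fixed ball on $[s_0,s_0+h]$, with $h\le1$. Then the derivatives of $\bar x$ up to order $m$, and the Lipschitz constant of $\bar x^{(m)}$, are at most $C$. Moreover,

$$\|x-\bar x-\xi\|\le C\varepsilon h\sup\|\xi\|. \tag{4}$$

Here $C$ depends only on $m$, $f$ and the ball.

**Proof.** The first claim follows by differentiating (3) $m-1$ times. Next, $x-\bar x-\xi=\int(f_\varepsilon(s,x)-f_\varepsilon(s,\bar x))$, and $f_\varepsilon$ has Lipschitz constant $C\varepsilon$ on the ball. Gronwall's inequality gives (4). Q.E.D.

## 3. Problem Statement

The field $F$, the drift $f$ and the initial pose are unknown. The output $y$ is measured without noise.

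**Assumption 1.** The field $F\in C^2(\mathbb R^2)$ has exactly one critical point $x^*$. The Hessian $H=\nabla^2F(x^*)$ is negative definite, and $\sup_{\|x-x^*\|\ge r}F(x)<F(x^*)$ for every $r>0$.

**Assumption 2 (order $m$).** We have $F\in C^{m,1}$ and $f\in C^{m-1,1}([0,T]\times\mathbb R^2)$. Moreover, $\|f(t,x)\|\le L(1+\|x\|)$ for some unknown $L$.

The decisive quantity is the *roughness* of the field at the source,

$$\lambda_m(F)=\inf_{P}\ \limsup_{x\to x^*}\frac{\|H^{-1}\nabla(F-P)(x)\|}{\|x-x^*\|^m}, \tag{5}$$

where $P$ ranges over polynomials of degree at most $m+1$. By Taylor's theorem, $\lambda_m(F)$ is finite for $F\in C^{m,1}$ and zero for $F\in C^{m+1}$. The product $\lambda_m(F)R^{m-1}$ does not depend on the units of length or of $F$.

The objective is to achieve $x(T):=\lim_{t\uparrow T}x(t)=x^*$ with bounded, $(m,R)$-admissible inputs, knowing only $m$, $R$, $T$ and past values of $y$.

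## 4. PT Source Seeking Design

We measure lengths in units of $R$, so that $R=1$. Fix a smooth function $b:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

*4.1. Shift:* Let $0<h\le1$ and $\|d\|\le\mu h^m$. A *shift* by $d$, of length $h$, follows the dead-reckoned path

$$\hat x(s_0+s)=\hat x(s_0)+s\,e(\theta(s_0))+b(s/h)\,d,\qquad 0\le s\le h. \tag{6}$$

Its inputs are $w=\|\hat x'\|$ and $\kappa=\det(\hat x',\hat x'')/w^2$.

For $1\le l\le m$, the $l$th derivative of the last term of (6) has norm at most $C\mu h^{m-l}$. Each $\Theta^{(l)}$ is a smooth function of $\hat x',\dots,\hat x^{(l+1)}$ wherever $\hat x'\ne0$, and it vanishes on straight paths. We can therefore fix $\mu\in(0,1]$, depending only on $m$, so that every shift satisfies (2) and $1/2\le w\le2$.

*4.2. Probe:* A *probe* of length $\ell\le1$ estimates the gradient. Put $h=\ell/(2m+2)$. The vehicle coasts for length $mh$ and then makes a shift of length $h$ by $(\mu h^m,0)^\top$. From the samples $y_0,\dots,y_{m+1}$, taken at spacing $h$, it computes

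$$g_1=\frac1{\mu h^m}\sum_{l=0}^{m+1}(-1)^{m+1-l}\binom{m+1}{l}y_l . \tag{7}$$

It repeats this with $(0,\mu h^m)^\top$ to obtain $g_2$, and returns $g=(g_1,g_2)^\top$.

*4.3. Homing:* A *homing* has three parameters: a speed $v$, a length $\tau_0\le1$, and an invertible matrix $\hat H$. It consists of stages $[-\tau,-\tau/2]$, where $\tau=\tau_0,\tau_0/2,\tau_0/4,\dots$. Put

$$N=4(m+1),\qquad \alpha_a=\prod_{0\le l\le m,\ l\ne a}\frac{N-l}{a-l},\qquad a=0,\dots,m .$$

Each stage proceeds as follows.

1. At $s_a=-\tau+a\tau/N$, $a=0,\dots,m$, make probes of length $\ell=\tau^{m+1}/N$, with results $g^{(a)}$. Coast during the rest of $[-\tau,-3\tau/4]$.

2. At $s=-3\tau/4$, compute
$$Z=\sum_{a=0}^m\alpha_ag^{(a)},\qquad d=-\hat H^{-1}Z. \tag{8}$$

3. If $\|d\|\le\mu(\tau/4)^m$, shift by $d$ on $[-3\tau/4,-\tau/2]$. Otherwise *abort* the homing.

The $\alpha_a$ are the Lagrange weights for extrapolation to $s=0$, and they sum to one. Thus $Z$ predicts the gradient that the vehicle would meet at the deadline if it coasted, and $d$ is the corresponding Newton correction.

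*4.4. Acquisition:* The quarter turn $\Theta(\sigma)=\frac\pi2b(\sigma/\sigma_0)$, $0\le\sigma\le\sigma_0$, satisfies (2) for a large fixed $\sigma_0$. A *loop* consists of four such turns, each preceded by a straight segment. The displacements of the four turns cancel. Hence a loop can give $\hat x$ any displacement $z$ and restore the heading modulo $2\pi$, while staying within $C(1+\|z\|)$ of its start.

The seeker makes attempts $j=1,2,\dots$, starting at times $t_j$, with $t_1=0$. Put

$$\delta_j=j^{-m-1},\qquad T_j=\min\{2^{-j},(T-t_j)/3\},\qquad v_j=1/(jT_j). \tag{9}$$

Attempt $j$ has three parts.

1. **Scan.** During the first third of $[t_j,T]$, use loops to take $\hat x$ through all points of $\delta_j\mathbb Z^2\cap[-j-\delta_j,j+\delta_j]^2$, sampling $y$ at each. Let $z_j$ be a grid point in $[-j,j]^2$ with the largest sample. Let $\hat H_j$ be the central-difference Hessian from the nine samples around $z_j$, replaced by $-I$ if it is singular.

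2. **Launch.** Make one more loop, ending at time $T-T_j$ at the point from which coasting for length $1/j$ would take $\hat x$ to $z_j$.

3. **Home** with parameters $v=v_j$, $\tau_0=1/j$ and $\hat H=\hat H_j$. If the homing aborts, attempt $j+1$ starts at that moment.

During the scan and the launch, $u_1$ is any smooth positive function that covers the planned distance in the allotted time and joins the adjacent constant speeds smoothly. Note that $\varepsilon=1/v_j\le j2^{-j}<1$ in every homing.

Only finitely many samples are taken before any $t<T$, and the drift grows at most linearly. The closed loop therefore has a unique solution on $[0,T)$.

## 5. PT Convergence Analysis

**Theorem 1 (Exact PT seeking).** For every $m\ge2$ there is $c_m>0$ with the following property. Let $T,R>0$, let Assumptions 1 and 2 hold, and suppose that

$$\lambda_m(F)R^{m-1}<c_m. \tag{10}$$

Then, from every initial pose, the seeker of Section 4 achieves $x(T)=x^*$. Furthermore:

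i. its inputs are smooth on $[0,T)$ and $(m,R)$-admissible;

ii. $u_1$ is bounded, is bounded away from zero, and has a limit at $T$;

iii. $u_2$ and its first $m-2$ time derivatives are bounded.

The bounds in ii and iii may depend on $F$, $f$ and the initial pose. If $F\in C^{m+1}$, then (10) holds for every $R$.

**Proposition 1 (Angular velocity tuning alone).** There is $c_*>0$ such that, for all $T,R>0$, one seeker has the following property. Let Assumption 1 hold, let Assumption 2 hold with $m=3$, and let $\lambda_3(F)R^2<c_*$, as is the case for $F\in C^4$. Then $x(T)=x^*$ from every initial pose, $|u_2|\le u_1/R$, and $u_1$ is positive and piecewise constant with finitely many jumps.

**Corollary 1 (Fixed speed).** Let $f=0$ and $V,R>0$. There is one steering law with $u_1\equiv V$ and $|u_2|\le V/R$ that passes exactly through $x^*$ in finite time, from every initial pose, for every $C^3$ field satisfying Assumption 1.

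For the converse, let $0<\eta<1$, and let $\mathcal F_\eta$ be the set of $C^2$ fields with $\|\nabla^2F+I\|\le\eta$ everywhere. These fields are strongly concave and satisfy Assumption 1. To *hit* the source means to reach it with finite total turning. The Appendix defines this term and deterministic seekers, which may also measure their pose and all local derivatives of $F$.

**Theorem 2 (Impossibility).** Let $f=0$ and $0<T\le\infty$. Fix $\eta$ and the initial pose.

i. For every $m\ge2$ there is $C_m$, depending only on $m$, such that every deterministic seeker with $(m,R)$-admissible inputs fails to hit the source of some $F\in\mathcal F_\eta\cap C^{m,1}$ with $\lambda_m(F)R^{m-1}\le C_m$.

ii. Every deterministic seeker with $u_1\ge0$, even without a curvature constraint, fails to hit the source of some $F\in\mathcal F_\eta$. For that field, $x(t)\to x^*$ as $t\uparrow T$ is possible only if $\int_0^T|u_2|=\infty$.

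**Proof of Theorem 1.** We take $R=1$ and set

$$W=\sum_{a=0}^m|\alpha_a|,\qquad \nu=\frac{\mu}{2\cdot4^m},\qquad c_m=\frac{\nu}{2\cdot6^mW}. \tag{11}$$

The proof has five steps.

**Step 1.** *The maneuvers:* The following properties hold whenever $\varepsilon\le1$ and the maneuver starts in a fixed ball. By linear growth, all trajectories involved then stay in a larger fixed ball.

- **(S)** A shift has $w\le2$ and ends with the coasting heading. Its offset ends at $d$ and has norm at most $C\|d\|/h$ throughout.
- **(P)** A probe has $w\le2$ and ends with the coasting heading. Its offset has norm at most $3\ell$. It returns $\nabla F$ at its starting point with error at most $C\ell$.

Only the error bound needs proof. Consider the first half of a probe, starting at $s_0$, with $d=(\mu h^m,0)^\top$. Let $\bar y=F(\bar x)$ be the coasting output. By Lemma 1 and $F\in C^{m,1}$, the function $\bar y^{(m)}$ has Lipschitz constant at most $C$. Its $(m+1)$th difference at spacing $h$, formed from the values of $\bar y$, is therefore $O(h^{m+1})$.

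The samples $y_0,\dots,y_m$ coincide with those of $\bar y$. The offset in (6) has norm at most $\|d\|$, so (4) gives $x-\bar x=d+O(h\|d\|)$ at the last sample. Hence

$$y_{m+1}-\bar y_{m+1}=\nabla F(x(s_0))^\top d+O(h\|d\|).$$

Substitution in (7) gives $g_1=\partial_1F(x(s_0))+O(h)$. The second half starts within $O(h)$ of $x(s_0)$, and the same argument applies to $g_2$.

**Step 2.** *Prediction of the miss:* Consider a homing, and put

$$\gamma=\max\{\tau_0,\ \varepsilon,\ \|\hat H^{-1}H-I\|\}.$$

For a stage that starts at $s=-\tau$, let $\bar x$ be the coasting solution from the current state. Its *miss* is $M=\bar x(0)-x^*$. In this step and the next we show that, for small enough $\gamma$, a stage with

$$\|M\|\le\nu\tau^m \tag{12}$$

does not abort, and that (12) then holds for the next stage.

By (12) and linear growth, $\bar x$ and every trajectory leaving it with $w\le2$ stay in a fixed ball on $[-\tau,0]$. The constants below are thus independent of the stage and of the homing parameters. For small $\gamma$,

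$$\|\bar x(s)-x^*\|\le\|M\|+(1+C\varepsilon)\tau\le3\tau,\qquad -\tau\le s\le0. \tag{13}$$

By (10), there is a polynomial $P$ with

$$\|H^{-1}\nabla(F-P)(x)\|\le c_m\|x-x^*\|^m \tag{14}$$

near $x^*$, and hence on $B(x^*,3\tau)$ for small $\gamma$. Since $m\ge2$, (14) implies $\nabla P(x^*)=0$ and $\nabla^2P(x^*)=H$.

By (P) and (4), the probes displace the vehicle from $\bar x$ by $O(\ell)$. Thus

$$g^{(a)}=\nabla F(\bar x(s_a))+O(\tau^{m+1}).$$

By Lemma 1, the $m$th derivative of $s\mapsto\nabla P(\bar x(s))$ has Lipschitz constant at most $C$. The weights $\alpha_a$ extrapolate polynomials of degree at most $m$ exactly. Therefore

$$\sum_a\alpha_a\nabla P(\bar x(s_a))=\nabla P(x^*+M)+O(\tau^{m+1})=HM+O(\tau^{m+1}),$$

where we used $\|M\|^2\le\tau^{m+1}$. By (13) and (14), the contribution of $F-P$ to $H^{-1}Z$ has norm at most $Wc_m(3\tau)^m$. With (11), this gives

$$\|H^{-1}Z-M\|\le(2^{-m-1}\nu+C\tau)\,\tau^m. \tag{15}$$

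**Step 3.** *Contraction:* From (8),

$$M+d=(M-H^{-1}Z)-(\hat H^{-1}H-I)H^{-1}Z .$$

Hence (12) and (15) yield

$$\|M+d\|\le(2^{-m-1}\nu+C\gamma)\,\tau^m. \tag{16}$$

For small $\gamma$ it follows that $\|d\|\le2\nu\tau^m=\mu(\tau/4)^m$. The stage does not abort.

Now consider the trajectory that executes this stage and then coasts until $s=0$. It ends at $x^*+M_+$, where $M_+$ is the miss of the next stage. Every maneuver restores the coasting heading, so the offsets add. By (S) and (P), the total offset ends at $d+O(\ell)$ and has norm at most $C(\ell+\|d\|/\tau)$. Applying (4) on $[-\tau,0]$ gives

$$M_+=M+d+O(\ell+\varepsilon\|d\|).$$

By (16), for small $\gamma$,

$$\|M_+\|\le(2^{-m-1}\nu+C\gamma)\tau^m\le\nu(\tau/2)^m .$$

By induction, there is $\gamma_0>0$ such that a homing never aborts if $\gamma\le\gamma_0$ and its first stage satisfies (12).

**Step 4.** *Finitely many attempts:* Suppose that every attempt aborts. By (9), $T-t_{j+1}\le2^{-j}$. During attempt $j$ we have $\|\hat x\|\le Cj$, by the bound on loops and because a homing moves $\hat x$ by at most $2$. Thus $\int_0^T\|\hat x\|<\infty$.

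The error $\tilde x=x-\hat x$ satisfies

$$\|\dot{\tilde x}\|\le L(1+\|\hat x\|+\|\tilde x\|).$$

By Gronwall's inequality it is bounded. It therefore has a limit $\tilde x(T)$, and

$$\|\tilde x(t)-\tilde x(T)\|\le Cj2^{-j}=o(\delta_j),\qquad t\ge t_j. \tag{17}$$

Put $z^*=x^*-\tilde x(T)$. For large $j$, some grid point in $[-j,j]^2$ lies within $\delta_j$ of $z^*$. By (17), its sample is at least $F(x^*)-C\delta_j^2$, and so is the sample at $z_j$. By Assumption 1, for large $j$ such values occur only within $O(\delta_j)$ of $x^*$. Hence

$$\|z_j-z^*\|\le C\delta_j. \tag{18}$$

The nine samples around $z_j$ are taken where $\nabla F=O(\delta_j)$. By (17), they differ by $o(\delta_j^2)$ from the values of $z\mapsto F(z+\tilde x(T))$ at the grid points. Consequently $\hat H_j\to H$.

Coasting from the launch point takes $\hat x$ to $z_j$. It lasts for time $T_j$ in a bounded region, so the drift adds $O(T_j)$. By (17) and (18), the first miss is

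$$M=z_j+\tilde x(T-T_j)+O(T_j)-x^*=O(j^{-m-1}).$$

Since $\tau_0=1/j$ and $\varepsilon\le j2^{-j}$, both (12) and $\gamma\le\gamma_0$ hold for large $j$. By Step 3, that attempt does not abort, which is a contradiction.

**Step 5.** *The last attempt:* Some attempt never aborts. It may be an early one that does not meet the hypotheses of Step 3, so we argue directly.

Its homing has $u_1\le2v$. Hence $x$ is bounded and Lipschitz in $t$, and $x(T)$ exists. As $\tau\to0$, property (P) gives $g^{(a)}\to\nabla F(x(T))$ for each $a$. The weights are fixed and sum to one, so $Z\to\nabla F(x(T))$.

On the other hand, every stage passes its test, so $Z=-\hat Hd\to0$. Thus $x(T)$ is a critical point, and $x(T)=x^*$.

Claim i holds by construction. Before the last homing, the inputs are smooth on a compact interval and $u_1>0$. During it, $1/2\le w\le2$, the derivatives of $\hat x$ up to order $m$ are bounded, and $|w-1|\le C\tau^{m-1}$. Claims ii and iii follow. Q.E.D.

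**Proof of Proposition 1.** Use Sections 4.3 and 4.4 with $m=3$ and $R=1$, with constant speeds on each scan and each launch. Let coasting have curvature $k=1/2$. Steps 2–4 above, and the proof of $x(T)=x^*$ in Step 5, use the maneuvers only through (S) and (P). It suffices to obtain these properties with $w\equiv1$ and $|\kappa|\le1$. The constant $c_*$ is then given by (11) with the new $\mu$.

**Step 1.** *Shift at constant speed:* Coasting for length $h$ sweeps the headings $\theta_c+\varphi$, where $|\varphi|\le\beta=h/4$ and $\theta_c$ is the middle heading. Write $d=d_e\,e(\theta_c)+d_n\,n(\theta_c)$. With integrals over $[-\beta,\beta]$, put

$$q(\varphi)=\cos\varphi-\frac{\sin\beta}{\beta},\qquad p(\varphi)=\frac{d_e\,q(\varphi)}{2\int q^2}+\frac{d_n\sin\varphi}{2\int\sin^2}.$$

Since $q$ is even and $\int q=0$,

$$\int p=0,\qquad \int2p(\varphi)\,e(\theta_c+\varphi)\,d\varphi=d. \tag{19}$$

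We have $|q|\le\beta^2/2$. Also $\int q^2\sim2\beta^5/45$ and $\int\sin^2\sim2\beta^3/3$ as $\beta\to0$. Hence $\max|p|\le C\|d\|/h^3$. Choose $\mu\le1$ so that $\|d\|\le\mu h^3$ implies $|p|\le1/2$, and steer with

$$\kappa=\frac1{2(1+p(\theta-\theta_c))}\in[1/3,1].$$

Then $ds=2(1+p)\,d\varphi$. By (19), the maneuver has length $h$, ends with the coasting heading, and has final offset $d$. Since $|\kappa-1/2|\le|p|$, its offset never exceeds $h^2\max|p|\le C\|d\|/h$ in norm. This proves (S).

**Step 2.** *Probe at constant speed:* Fly three consecutive arcs of length $\ell/3$, with $\kappa=0,\frac12,1$. The heading changes by $\ell/2$, as in coasting. Along an arc, differentiating $y'=\nabla F^\top(f_\varepsilon+e(\theta))$ gives

$$y''=A_1+\kappa\,\nabla F^\top n(\theta),\qquad y'''=A_2+\kappa A_3-\kappa^2\,\nabla F^\top e(\theta). \tag{20}$$

The functions $A_l(s,x,\theta)$ do not depend on $\kappa$. Since $F\in C^{3,1}$ and $f\in C^{2,1}$, they are Lipschitz for $x$ in a fixed ball, uniformly for $\varepsilon\le1$.

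For $l=2,3$, let $Y^l_\kappa$ be the $l$th forward difference quotient of $y$, at spacing $\ell/9$, on the arc with curvature $\kappa$. It equals $y^{(l)}$ at some point of that arc. The state changes by $O(\ell)$ during the probe. With $\theta$ denoting the initial heading, (20) shows that

$$g=-2\big(Y^3_0-2Y^3_{1/2}+Y^3_1\big)e(\theta)+\big(Y^2_1-Y^2_0\big)n(\theta)$$

is within $O(\ell)$ of the initial gradient. This proves (P). Q.E.D.

**Proof of Corollary 1.** Run the seeker of Theorem 1, with $m=2$ and any $T$, on an internal clock $t$. When it commands $(u_1,u_2)$, advance the clock at rate $V/u_1$ and apply $(V,Vu_2/u_1)$. Since $f=0$, the pose and the output, as functions of $t$, are unchanged. The source is reached at the finite real time $V^{-1}\int_0^Tu_1$. Q.E.D.

**Proof of Theorem 2.** In part i, replacing $F(x)$ by $R^{-2}F(Rx)$ lets us take $R=1$. If the seeker fails for a $C^\infty$ field in $\mathcal F_\eta$, we are done. So assume that it hits the source of every such field.

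**Step 1.** *Moving the source unseen:* We construct smooth fields $F_i\in\mathcal F_\eta$, each equal to a constant minus $\frac12\|x-x_i^*\|^2$ near its source $x_i^*$. Start with $F_0=-\frac12\|x-x_0^*\|^2$, where $x_0^*\ne x(0)$.

Let $t_i^*$ be the first hitting time under $F_i$, and let $\rho(t)=\int_t^{t_i^*}u_1$. On a final interval before $t_i^*$, the heading stays within one radian of its limit. On that interval,

$$\|x(t)-x_i^*\|\ge\rho(t)\cos1>\rho(t)/2.$$

The earlier part of the path is compact and avoids $x_i^*$. Hence, for $t_i<t_i^*$ close enough to $t_i^*$ and $\rho_i=\rho(t_i)>0$, the path on $[0,t_i]$ avoids $B(x_i^*,\rho_i/2)$. We also require $\sigma(t_i)>0$, $\rho_i\le1/2$ and, for $i\ge1$, $t_i>t_{i-1}$ and $\rho_i\le\rho_{i-1}/8$.

Fix a smooth function $\chi$ equal to $1$ on $B(0,1/8)$ and supported in $B(0,1/4)$. Define

$$F_{i+1}=F_i+Q_i,\qquad Q_i(x)=\chi\Big(\frac{x-x_i^*}{\rho_i}\Big)\,d_i^\top(x-x_i^*). \tag{21}$$

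The vector $d_i$ is normal to the heading at $t_i$. It points to the side of the heading line on which $x_i^*$ lies, or to either side if $x_i^*$ is on that line. Its norm is

$$\|d_i\|=4\rho_i^m\quad\text{in part i},\qquad \|d_i\|=\eta_i\rho_i,\quad \eta_i=\frac{\eta_0}{i+1},\quad\text{in part ii}.$$

In part ii we also take $t_i$ so late that $\int_{t_i}^{t_i^*}|u_2|\le\eta_i/4$.

For each $l$, there is a constant depending only on $l$ such that

$$\|\nabla^lQ_i\|\le C\|d_i\|\rho_i^{1-l}. \tag{22}$$

By taking $\rho_i$ small in part i, or $\eta_0$ small in part ii, we ensure that $\|d_i\|\le\rho_i/16$ and $\|\nabla^2Q_i\|\le\eta$.

On $B(x_i^*,\rho_i/8)$, the field $F_{i+1}$ has the required quadratic form, with $x_{i+1}^*=x_i^*+d_i$. All later perturbations are supported in the interior of this ball, where $Q_i$ is affine. Thus, for each $l\ge2$, the derivatives $\nabla^lQ_i$ have disjoint supports. In particular, $F_{i+1}\in\mathcal F_\eta$. By Definition 2, the inputs under $F_{i+1}$ and $F_i$ agree on $[0,t_i]$.

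**Step 2.** *Forced distance in part i:* We claim that under $F_{i+1}$ the vehicle travels a distance greater than $1$ between $t_i$ and $t_{i+1}^*$. Suppose instead that it travels $\rho'\le1$.

Parametrize the paths under $F_i$ and $F_{i+1}$ by the distance $r$ traveled after $t_i$. Their headings and first $m-2$ derivatives agree at $r=0$. By (2), the headings differ by at most $2r^{m-1}/(m-1)!$. At $r=\min\{\rho_i,\rho'\}$ the positions therefore differ by at most $2\rho_i^m/m!\le\rho_i^m$.

The endpoints $x_i^*$ and $x_{i+1}^*$ have the same coordinate along $e(\theta(t_i))$. So the remaining part of the longer path advances by at most $\rho_i^m$ in that direction. By (2), its heading stays within one radian of $\theta(t_i)$, so its length is at most $2\rho_i^m$. Thus $\|d_i\|\le3\rho_i^m$, a contradiction.

It follows that the distance traveled on $[t_i,t_{i+1}]$ is at least $1-\rho_{i+1}\ge1/2$.

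**Step 3.** *Forced turning in part ii:* Seen from the pose at $t_i$, the point $x_{i+1}^*$ is at most $\rho_i$ ahead and at least $\eta_i\rho_i$ to the side. Its bearing is therefore at least $\arctan\eta_i\ge\eta_i/2$ in absolute value.

A forward-moving vehicle that turns by less than $\eta_i/2$ stays in a cone that excludes this point. Under $F_{i+1}$, the turning on $[t_i,t_{i+1}^*]$ is thus at least $\eta_i/2$. The turning on $[t_i,t_{i+1}]$ is at least $\eta_i/2-\eta_{i+1}/4\ge\eta_i/4$.

**Step 4.** *The limit field:* Let $F=F_0+\sum_iQ_i$ and $x^*=\lim_i x_i^*$.

In part i, (22) shows that the series converges uniformly together with its derivatives up to order $m$. The derivatives of order $m+1$ of its terms have disjoint supports and are bounded by a constant depending only on $m$. Hence $F\in C^{m,1}$, and that constant is a Lipschitz constant for $\nabla^mF$.

In part ii, the series and its gradient converge uniformly. The Hessians of its terms have disjoint supports and norms at most $C\eta_i\to0$, so their series converges uniformly too. Hence $F\in C^2$.

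In both cases $F\in\mathcal F_\eta$, its source is $x^*$, and $\nabla^2F(x^*)=-I$. In part i, Taylor's theorem then gives $\lambda_m(F)\le C_m$.

For every $i$, we have $F=F_i$ outside $B(x_i^*,\rho_i/4)$, and this ball contains $x^*$. Under $F$, the vehicle therefore follows the trajectory for $F_i$ on $[0,t_i]$ and avoids $x^*$ there. A hit would have to occur after every $t_i$. By Step 2 in part i, it would be preceded by infinite distance. By Step 3 and $\sum\eta_i=\infty$ in part ii, it would be preceded by infinite turning. Neither is compatible with a hit (see the Appendix). Q.E.D.

## 6. Discussion on PT Source Seeking

*6.1. The threshold:* At distance $\tau$ from the source, admissible steering can move the endpoint sideways by an amount of order $\tau^m/R^{m-1}$. The unseen part of the field can move the source by an amount of order $\lambda_m\tau^m$. Theorems 1 and 2 show that this comparison decides the problem. For the class of fields satisfying Assumptions 1 and 2 with $\lambda_m\le\lambda$, exact seeking is possible if $\lambda R^{m-1}<c_m$, and it is impossible for deterministic seekers if $\lambda R^{m-1}\ge C_m$.

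| Quantities with given bounds | Sufficient field smoothness | Insufficient |
|---|---|---|
| Curvature | $C^3$ | $C^{2,1}$ |
| Curvature and steering rate | $C^4$ | $C^{3,1}$ |
| Curvature and $m-2$ derivatives | $C^{m+1}$ | $C^{m,1}$ |

*6.2. Repulsive and moving sources:* The quadratically bounded fields of [1] satisfy Assumption 1. If such a field is $C^3$, the repulsive drift $E\nabla F$ satisfies Assumption 2 with $m=2$ for every matrix $E$. So does a bounded nonvanishing drift that is $C^2$ up to time $T$, a case that [1] treats only for the averaged model.

The fields in Theorem 2.ii also satisfy the field hypothesis of [1]. No exact, deterministic, forward-only version of that seeker can therefore have bounded angular velocity on the whole class.

Assumption 1 also admits signals that decay at infinity, such as Gaussians. A source moving along an unknown $C^{m,1}$ path $r(t)$, with $y=F(x-r(t))$, is covered by absorbing $-\dot r$ into the drift of $x-r$.

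*6.3. Feasibility:* The speed bound cannot be uniform, since the initial distance is arbitrary and $T$ is fixed. The vehicle passes through the source and does not park there. We claim no Lyapunov stability, because the scan may first carry the vehicle far away.

The scan was chosen for its generality, and it is not efficient. By Steps 2 and 3 of the proof of Theorem 1, any acquisition method that delivers (12) and $\gamma\le\gamma_0$ may replace it.

Although the inputs are bounded, the sampling rate and the gain in (7) grow without bound, and exactness relies on noise-free samples. The constants $c_m$ and $C_m$ are not optimized. Degenerate maxima, which [1] also considers, are not covered.

## 7. Conclusion

A minimum turning radius does not force a source seeker to settle for a neighborhood. With noise-free measurements of a $C^3$ field with a single nondegenerate peak, and a $C^{1,1}$ drift of linear growth, a forward-moving unicycle can reach the source exactly at the prescribed time with bounded velocities. A Lipschitz Hessian is not enough for any deterministic seeker to guarantee this, and each further constrained derivative of the steering costs one more derivative of the field.

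## Appendix

Fix the initial pose, a horizon $T\le\infty$ and a class of fields, and let $f=0$.

**Definition 2.** A *deterministic seeker* assigns to each field $F$ in the class a pair of locally integrable inputs on $[0,T)$, with $u_1\ge0$ and resulting path $x_F$, subject to the following condition. If $\tilde F=F$ on a neighborhood of $x_F([0,t])$, then the inputs for $\tilde F$ and $F$ agree almost everywhere on $[0,t]$.

This includes every deterministic, causal, forward-only feedback with unique closed-loop solutions on $[0,T)$, even one that measures the pose and the local derivatives of the field.

**Definition 3.** The vehicle *hits* the source if $x(0)=x^*$, or if there is $t^*\in(0,T]$ such that $x(t)\to x^*$ as $t\uparrow t^*$ and $\int_0^{t^*}|u_2|<\infty$.

A hit occurs after a finite distance. Indeed, the heading eventually stays within one radian of its limit, and the length of that part of the path is at most twice its displacement. Conversely, for admissible inputs, finite distance implies finite turning. For such inputs, a hit is therefore the same as arrival at the source after a finite distance.

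## References

[1] V. Todorovski and M. Krstić. Practical prescribed-time seeking of a repulsive source by unicycle angular velocity tuning. arXiv:2204.04118, 2022.

[2] C. Zhang, D. Arnold, N. Ghods, A. Siranosian and M. Krstić. Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity. *Systems & Control Letters* 56, 2007.

[3] J. Cochran and M. Krstić. Nonholonomic source seeking with tuning of angular velocity. *IEEE Transactions on Automatic Control* 54, 2009.

[4] A. S. Matveev, H. Teimoori and A. V. Savkin. Navigation of a unicycle-like mobile robot for environmental extremum seeking. *Automatica* 47, 2011.

[5] H.-B. Dürr, M. Krstić, A. Scheinker and C. Ebenbauer. Extremum seeking for dynamic maps using Lie brackets and singular perturbations. *Automatica* 83, 2017.

[6] X. Yang, F. Dong and B. Zhou. Dual-channel source seeking for nonholonomic vehicles: From persistent drift to adaptive tracking. arXiv:2612.38540, 2026.

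[7] Y. Song, Y. Wang, J. Holloway and M. Krstić. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica* 83, 2017.

[8] C. T. Yilmaz, M. Diagne and M. Krstić. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300, 2024.

[9] C. T. Yilmaz, M. Diagne and M. Krstić. Asymptotic, exponential, and prescribed-time unbiasing in seeking of time-varying extrema. arXiv:2403.16294, 2024.

[10] P. Zarchan. *Tactical and Strategic Missile Guidance*, 6th ed. AIAA, 2012.

[11] I.-S. Jeon, J.-I. Lee and M.-J. Tahk. Impact-time-control guidance law for anti-ship missiles. *IEEE Transactions on Control Systems Technology* 14, 2006.

[12] M. Fliess, J. Lévine, P. Martin and P. Rouchon. Flatness and defect of non-linear systems: Introductory theory and examples. *International Journal of Control* 61, 1995.

[13] A. R. Teel and D. Popović. Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. *American Control Conference*, 2001.

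[14] M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control* 31, 1986.

[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] L. E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *American Journal of Mathematics* 79, 1957.
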